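# The Norm Replaces the Dimension: Optimal Convergence of Nearest Neighbor Classifiers over Label-Free Feature Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

The k-Nearest Neighbors (kNN) classifier is routinely run on pre-trained features with thousands of coordinates. Rimanic, Renggli, Li and Zhang observed that its error then follows the loss and the norm of a logistic head trained on the same features, and correlates poorly with the feature dimension $d$. Their convergence bound nevertheless contains the term $(k/n)^{1/d}$.

We determine the rates that kNN can achieve when the features may be post-processed without labels. We give a transformation over which majority-vote kNN, on every problem with balanced classes, competes with every logistic head of norm $B$ at the rate $n^{-c/B}$, with no dependence on $d$. The order $1/B$ of the exponent is optimal among all label-free transformations, even with unlimited unlabeled data and arbitrary real voting weights. For linear heads we find the optimal rate up to absolute constants: it is $(B^4/n)^{1/6}$. The upper bounds extend to unbalanced classes by shifting the voting threshold. Polynomial rates are impossible without such a shift, and they are also impossible for transformations with low-dimensional output.

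## 1 Introduction

A kNN classifier predicts by a vote among the $k$ training points closest to a query. Each prediction can be traced to particular examples, which makes the rule useful in tasks such as data valuation [17]. In these applications distances are rarely computed on raw inputs. They are computed after a feature transformation $f$, typically a pre-trained network.

Rimanic et al. [1] asked which properties of $f$ govern the kNN error. For an $L_g$-Lipschitz head $g$ that recovers the posterior from the features with squared loss $\mathcal L_{g,X}(f)$, they bound the excess error by

$$
\mathcal O\Big(k^{-1/2}+L_g\,(k/n)^{1/d}+\mathcal L_{g,X}(f)^{1/4}\Big). \tag{1.1}
$$

Their experiments support the roles of the loss and of the norm of $g$, but not the role of $d$. This suggests a question about the best that transformations can do: *if a simple head of norm $B$ works well on $f$, can the features be arranged, without looking at any label, so that kNN converges at a polynomial rate that does not involve $d$? If so, what is the best rate?*

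**Challenges.** With labels the question is trivial, since one can fit the head and use its output as the only feature. Without labels, one geometry must serve all heads at once. A sample of size $n$ may contain no point close to the query once $d$ is a large multiple of $\log n$, so an analysis based on shrinking neighborhoods cannot succeed. Regression methods avoid this problem through negative weights, which kNN does not have. Lower bounds meet a different obstacle. A vote only needs the correct sign, so it may classify well while approximating the posterior badly.

**Summary of Results and Contributions.** We center and whiten the features, possibly after a polynomial lifting, and append four random coordinates. The probability that a training point falls in a given ball around the query then becomes an exactly affine function of its ridge regression weight. A negative weight is expressed by being selected less often than average. This construction, together with matching lower bounds, gives the following results.

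1. For logistic heads of norm $B\ge1$, the optimal bound has the form $2\sqrt{\mathcal L_{g,X}(f)}+n^{-\Theta(1/B)}$ (Theorem 4.1).
2. For linear heads, the optimal remainder is $\Theta((B^4/n)^{1/6})$ when $n\ge B^4$ (Theorem 4.2).
3. With output dimension $d'$, the worst-case remainder is at least of order $\min\{1,B/\sqrt{d'\log n}\}$. Dimension reduction therefore cannot give these rates (Proposition 5.1).

## 2 Related Work

The consistency of kNN goes back to [2, 3]. Its rates under smoothness assumptions are given in [4, 5], and they adapt to the intrinsic dimension [6]. Negative weights reduce the bias under higher smoothness [7]. In these results the exponent deteriorates with the dimension. Closest to our upper bounds is the work of Yang and Zhang [8], who exploit neighborhoods that are not small. They obtain the rate $\mathcal O(d/n)$ for a well-specified logistic model with standard Gaussian features, and show that the curse of dimensionality returns after a small change of the feature distribution. Our rates are slower on their Gaussian model, but they hold for every distribution on the unit ball, allow misspecification, and do not involve $d$.

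Pestov [9] uses label-free Borel transformations to obtain consistency, without rates. Centering, whitening and normalization are established heuristics for nearest neighbor methods [10, 11]. We are not aware of an earlier distribution-free polynomial guarantee for unweighted kNN over such transformations.

We borrow two tools. The polynomial lifting, and its use in approximating the sigmoid, are due to Shalev-Shwartz, Shamir and Sridharan [12], whose analysis essentially gives the exponent $c/B$ for kernel methods. Our bound for ridge regression is a standard leave-one-out argument in the style of [15].

On the negative side, Daniely, Linial and Shalev-Shwartz [13] prove lower bounds for learners that minimize a convex loss over a feature map fixed in advance. Wu and Long [14] study Kolmogorov widths of single neurons and the role of their norm. Neither result covers a vote whose weights are arbitrary functions of the query, the training inputs and the feature distribution.

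## 3 Preliminaries

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. with labels in $\{-1,1\}$. Write $\eta(X)=\mathbb P(Y=1\mid X)$ and $m=2\eta-1$. A problem is *balanced* if $\mathbb EY=0$. We assume that $f$ takes values in the unit ball of $\mathbb R^d$, and put $Z=f(X)$ and $Z_i=f(X_i)$. As in [1],

$$\mathcal L_{g,X}(f)=\mathbb E\,(g(Z)-\eta(X))^2 .$$

A *linear head* is $g(z)=b+\langle w,z\rangle$. A *logistic head* is $g(z)=\sigma(b+\langle w,z\rangle)$, where $\sigma(t)=1/(1+e^{-t})$. The norm of either head is $\|w\|$.

The *excess error* $\mathcal E$ of a classifier is its error probability minus the Bayes error of the raw pair $(X,Y)$. Equivalently,

$$\mathcal E=\mathbb E\big[\,|m(X)|\,\mathbf 1\{\text{prediction}\ne\operatorname{sign}m(X)\}\big].$$

We take $\operatorname{sign}0=1$. If the prediction is the sign of a score $\hat m$, then $\mathcal E\le\mathbb E|\hat m-m(X)|$.

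Let $U$ denote auxiliary randomness, independent of the data. A *label-free transformation* first maps $(Z_1,\dots,Z_n,U)$ to points $T_1,\dots,T_n$ of a metric space. Given also the query $Z$, it produces a point $T_0$. Let $\mathcal N$ index the $k$ training points closest to $T_0$, with ties broken in an order determined by $U$. The kNN classifier predicts $\operatorname{sign}V$, where

$$V=\frac1k\sum_{i\in\mathcal N}Y_i .$$

More generally, a *linear vote* predicts $\operatorname{sign}(a_0+\sum_ia_iY_i)$, where the real coefficients are measurable functions of $\omega=(Z,Z_1,\dots,Z_n,U)$. This includes weighted kNN and kernel ridge regression, with any metric, kernel and hyper-parameters chosen without labels.

In all lower bounds $X=Z$, and the law of $Z$ is fixed before the classifier is chosen. The classifier may therefore use unlimited unlabeled data.

## 4 Impact of Label-Free Transformations on kNN Convergence

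We state the two main theorems and derive their upper bounds from three lemmas. The lemmas and the lower bounds are proved in Appendix A.

**Overview of Results.** The first theorem concerns the heads used in [1].

**Theorem 4.1 (logistic heads).**

(a) *Let $1\le k\le n/2$. There is a label-free transformation, with parameters depending only on $k$ and $n$, over which kNN satisfies*

$$
\mathcal E\le 2\sqrt{\mathcal L_{g,X}(f)}+22\,k^{-\frac1{47(1+\|w\|)}}
$$

*for every balanced problem, every $f$, and every logistic head $g$.*

(b) *There is an absolute constant $C$ with the following property. For all $A,\alpha>0$, $B\ge1$ and $n\ge n_0(A,\alpha,B)$, there is a law of $Z$ on the unit sphere in dimension $\mathcal O(\log n)$ such that the following holds. If a linear vote satisfies*

$$
\mathcal E\le A\,\mathcal L_{g,X}(f)^{\alpha}+\varepsilon \tag{4.1}
$$

*for all balanced problems with this law and all logistic heads of norm at most $B$, then $\varepsilon\ge n^{-C/B}$.*

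**Theorem 4.2 (linear heads).** *Let $B\ge1$.*

(a) *For $1\le k\le n/2$ there is a label-free transformation into $\mathbb R^{d+4}$ over which kNN satisfies*

$$
\mathcal E\le2\sqrt{\mathcal L_{g,X}(f)}+16\,(B^4/k)^{1/6}
$$

*for every balanced problem, every $f$, and every linear head $g$ of norm at most $B$.*

(b) *For $1\le k\le n$ there is a law of $Z$ on a unit sphere with the following property. For every label-free transformation, there is a balanced problem whose posterior is exactly a linear head of norm at most $B$, and on which kNN has*

$$
\mathcal E\ge c\,\min\Big\{1,\Big(\frac{B^4}{k\ln^2(en/k)}\Big)^{1/6}\Big\}.
$$

*Here $c>0$ is an absolute constant.*

**Implications.** With $k=\lfloor n/2\rfloor$, Theorem 4.1 shows that the best dimension-free bound of the form (4.1) has remainder $n^{-\Theta(1/B)}$. The norm thus takes the place that the dimension has in (1.1). One transformation serves all norms, and $k=\lfloor\sqrt n\rfloor$ already gives an exponent of the optimal order.

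Since $k\ln^2(en/k)\le2n$, Theorem 4.2 shows that the optimal rate for linear heads, over all $k$ and all label-free transformations, is $\Theta(\min\{1,(B^4/n)^{1/6}\})$.

The exponent $1/2$ of the loss cannot be increased. Take a constant $f$, the head $g\equiv1/2$, and $\eta=1/2\pm t$ with equal probabilities. Then every classifier based on $Z$ has $\mathcal E=t=\sqrt{\mathcal L_{g,X}(f)}$.

### 4.1 The Transformation

Let $\psi$ map the unit ball of $\mathbb R^d$ into the unit ball of a Euclidean space, and let $0<\lambda\le1$. Let $\bar\psi$ and $\hat\Sigma$ be the empirical mean and covariance of $\psi(Z_1),\dots,\psi(Z_n)$, both normalized by $1/n$. With $Z_0=Z$, put

$$
\varphi_i=\tfrac{\sqrt\lambda}{2}\,(\hat\Sigma+\lambda I)^{-1/2}\big(\psi(Z_i)-\bar\psi\big),\qquad i=0,\dots,n .
$$

Then $\|\varphi_i\|\le1$ and $\sum_{i=1}^n\varphi_i=0$.

**Definition 4.3.** Let $p=k/n\le1/2$. Draw independent uniform signs $s_i$ and independent uniform points $u_i$ on the unit sphere of $\mathbb R^3$. The transformation $T^{\psi,\lambda}$ is given by

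$$
T_i=\Big(\sqrt{2p}\,\varphi_i,\ \ s_i\sqrt{2p\,(1-\|\varphi_i\|^2)},\ \ u_i\Big),\qquad i=0,\dots,n,
$$

with the Euclidean distance.

Let $\bar Y$ be the mean training label. Let $\hat r$ be the ridge predictor, which minimizes $\sum_{i=1}^n(Y_i-h(Z_i))^2+n\lambda\|W\|^2$ over functions $h=b+\langle W,\psi\rangle$.

**Lemma 4.4.** *For every training set and every query, the vote over $T^{\psi,\lambda}$ satisfies*

$$
\mathbb E_U\Big(V-\big(1-\tfrac\lambda4\big)\bar Y-\tfrac\lambda4\,\hat r(Z)\Big)^2\le\frac4k .
$$

### 4.2 Convergence Rates over the Transformed Features

**Lemma 4.5.** *If $n\lambda\ge5$, then for every $h=b+\langle W,\psi\rangle$,*

$$
\mathbb E(\hat r(Z)-m(X))^2\le\mathbb E(h(Z)-m(X))^2+\lambda\|W\|^2+\frac{15}{n\lambda}.
$$

**Theorem 4.6.** *On every balanced problem and for every $h=b+\langle W,\psi\rangle$, kNN over $T^{\psi,\lambda}$ satisfies*

$$
\mathcal E\le\|h(Z)-m(X)\|_{L^2}+\sqrt\lambda\,\|W\|+\frac{14}{\lambda\sqrt k}. \tag{4.2}
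$$

*The shifted vote $\operatorname{sign}(V-(1-\lambda/4)\bar Y)$ satisfies (4.2) on every problem, balanced or not.*

*Proof.* If $n\lambda<5$, the last term exceeds $1$ and there is nothing to prove. Otherwise note that $15/(n\lambda)\le9/(\lambda^2k)$. By Lemma 4.4, the score $\frac4\lambda(V-(1-\frac\lambda4)\bar Y)$ is within $8/(\lambda\sqrt k)$ of $\hat r(Z)$ in $L^2$. Lemma 4.5 then gives (4.2) for the shifted vote, with $11$ in place of $14$. On a balanced problem, dropping the shift changes the score by at most $4/(\lambda\sqrt n)\le3/(\lambda\sqrt k)$ in $L^2$. ∎

For logistic heads we use a truncation of the lifting of [12],

$$\psi_D(z)=\big(2^{-(j+1)/2}z^{\otimes j}\big)_{j=0}^D,$$

which has norm at most $1$ on the unit ball.

**Lemma 4.7.** *For every logistic head $g$ and every integer $D\ge0$, there is $W$ with $\|W\|\le3\cdot4^D$ and*

$$
\sup_{\|z\|\le1}\big|2g(z)-1-\langle W,\psi_D(z)\rangle\big|\le5\exp\Big(-\frac{D+1}{e(1+\|w\|)}\Big).
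$$

**Proof of the upper bounds.** For Theorem 4.2(a), apply (4.2) with $\psi(z)=z$, $h=2g-1$ and $\lambda=(B^2k)^{-1/3}$. The last two terms sum to at most $(2+14)(B^4/k)^{1/6}$.

For Theorem 4.1(a), take $\lambda=k^{-1/3}$ and $\psi=\psi_D$ with $D=\lfloor(\ln k)/17\rfloor$, so that $4^D\le k^{1/12}$. Since $17e<47$, Lemma 4.7 and (4.2) give

$$
\mathcal E\le2\sqrt{\mathcal L_{g,X}(f)}+5k^{-\frac1{47(1+\|w\|)}}+3k^{-1/12}+14k^{-1/6}. \qquad ∎
$$

**Discussions.** By Theorem 4.6, both upper bounds hold for arbitrary class proportions if the shifted vote is used.

The lifting need not be formed explicitly. Lemma 4.4 is unaffected if $\varphi_0$ is projected onto the span of $\varphi_1,\dots,\varphi_n$. The transformation can then be computed from inner products of the features, and has dimension at most $n+3$.

Applying Lemma 4.7 to each unit extends Theorem 4.1(a) to two-layer heads $\sum_jc_j\sigma(b_j+\langle w_j,z\rangle)$. The norm becomes $\max_j\|w_j\|$, and the remainder is multiplied by $1+\sum_j|c_j|$.

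## 5 Limits of Label-Free Transformations

**Logistic Heads.** A good vote must nearly vanish whenever the query lies on the decision boundary. We average this constraint over Gaussian heads of each admissible scale. Möbius inversion then shows that a certain Laplace transform of the voting weights is small on a half-line. This transform equals $1$ at the origin. Its growth is limited because no training point is close to the query. Polynomial interpolation shows that these facts are compatible only if $\varepsilon\ge n^{-C/B}$.

**Linear Heads.** By Lemma 4.5 with $\lambda=1/(B\sqrt n)$, ridge regression attains $\mathcal O((B^2/n)^{1/4})$. The exponent $1/6$ is therefore the price of an unweighted vote. The hard distribution consists of many blocks, each with its own class imbalance. A neighborhood concentrated in the block of the query is misled by that imbalance. A neighborhood spread over all blocks is dominated by label noise.

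**Dimension and Balance.** Both the large output dimension and the shifted threshold are necessary.

**Proposition 5.1.** *Let $B\ge1$, $n\ge2$ and $1\le k\le n$. In each case below there is a law of $Z$ such that, over every label-free transformation of the stated kind, kNN has the stated excess error on some problem. The posterior of that problem coincides with a linear head and with a logistic head, both of norm at most $B$. The constant $c>0$ is absolute.*

(a) *For transformations into Euclidean $\mathbb R^{d'}$ and balanced problems, $\mathcal E\ge c\min\{1,B/\sqrt{d'\ln n}\}$.*

(b) *For arbitrary transformations, unbalanced problems and the unshifted vote, $\mathcal E\ge c\min\{1,B/\sqrt{\ln n}\}$.*

## 6 Final Remarks

Our upper bounds concern kNN after the additional transformation. They make no claim about kNN run directly on $f$. We have not optimized the constants or run experiments.

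Theorem 4.1(b) applies to guarantees that, like (1.1), tolerate a small misspecification, and its proof uses this tolerance. We leave open whether exactly logistic posteriors permit a better exponent. The other lower bounds use no misspecification.

**Conclusion.** For features that admit a good linear or logistic head, the curse of dimensionality of kNN can be removed by a transformation that uses no labels. The optimal guarantee depends on the loss and the norm of the head, the two quantities singled out empirically in [1].

## References

[1] L. Rimanic, C. Renggli, B. Li, C. Zhang. On convergence of nearest neighbor classifiers over feature transformations. *NeurIPS*, 2020. arXiv:2010.07765.

[2] T. Cover, P. Hart. Nearest neighbor pattern classification. *IEEE Trans. Inf. Theory*, 1967.

[3] C. Stone. Consistent nonparametric regression. *Ann. Statist.*, 1977.

[4] L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

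[5] K. Chaudhuri, S. Dasgupta. Rates of convergence for nearest neighbor classification. *NeurIPS*, 2014.

[6] S. Kpotufe. k-NN regression adapts to local intrinsic dimension. *NeurIPS*, 2011.

[7] R. Samworth. Optimal weighted nearest neighbour classifiers. *Ann. Statist.*, 2012.

[8] P. Yang, J. Zhang. Fast and multiphase rates for nearest neighbor classifiers. *COLT*, 2025. arXiv:2308.08247.

[9] V. Pestov. Is the k-NN classifier in high dimensions affected by the curse of dimensionality? arXiv:1110.4347.

[10] H. Jégou, O. Chum. Negative evidences and co-occurrences in image retrieval: the benefit of PCA and whitening. *ECCV*, 2012.

[11] Y. Wang, W.-L. Chao, K. Weinberger, L. van der Maaten. SimpleShot: revisiting nearest-neighbor classification for few-shot learning. arXiv:1911.04623.

[12] S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*, 2011.

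[13] A. Daniely, N. Linial, S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. *COLT*, 2014. arXiv:1211.0616.

[14] L. Wu, J. Long. A spectral-based analysis of the separation between two-layer neural networks and linear methods. *JMLR*, 2022.

[15] J. Forster, M. Warmuth. Relative expected instantaneous loss bounds. *J. Comput. Syst. Sci.*, 2002.

[16] R. DeVore, G. Lorentz. *Constructive Approximation*. Springer, 1993.

[17] R. Jia et al. Efficient task-specific data valuation for nearest neighbor algorithms. *PVLDB*, 2019.

## A Proofs

### A.1 Upper Bounds

**Proof of Lemma 4.4.** Condition on the data and on $(s_0,u_0)$. All $T_i$ have the same norm, so $\mathcal N$ consists of the $k$ indices with the largest values of

$$
\langle T_0,T_i\rangle=2p\,c_i+\langle u_0,u_i\rangle,\qquad
c_i=\langle\varphi_0,\varphi_i\rangle+s_0s_i\sqrt{(1-\|\varphi_0\|^2)(1-\|\varphi_i\|^2)} .
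$$

Each $c_i$ is an inner product of unit vectors, so $|c_i|\le1$. By Archimedes' theorem, $\langle u_0,u_i\rangle$ is uniform on $[-1,1]$. In particular there are almost surely no ties.

Let $\mathcal A=\{i\ge1:\langle T_0,T_i\rangle>1-2p\}$. Since $p\le1/2$, we have $\mathbb P(i\in\mathcal A\mid s_i)=p(1+c_i)$. Averaging over the signs, the events $\{i\in\mathcal A\}$ are independent with probabilities $p(1+\langle\varphi_0,\varphi_i\rangle)$. These probabilities sum to $k$.

The closed form of ridge regression reads $\hat r(Z)=\bar Y+\frac4{\lambda n}\sum_i\langle\varphi_0,\varphi_i\rangle Y_i$. Hence

$$
\mathbb E\sum_{i\in\mathcal A}Y_i=k\Big(\bar Y+\tfrac\lambda4\big(\hat r(Z)-\bar Y\big)\Big).
$$

Both $|\mathcal A|$ and $\sum_{i\in\mathcal A}Y_i$ have variance at most $k$. The sets $\mathcal A$ and $\mathcal N$ are initial segments of one ranking, so their label sums differ by at most $\big||\mathcal A|-k\big|$. Thus $kV$ is within $2\sqrt k$ of the displayed value in $L^2$. ∎

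**Proof of Lemma 4.5.** Let $\tilde r$ minimize the ridge objective with the test pair added and the same penalty $n\lambda\|W\|^2$. The Sherman–Morrison formula gives $Y-\hat r(Z)=(1+\kappa_0)(Y-\tilde r(Z))$, where

$$
\kappa_0=\frac1n+\frac1n\big\langle\psi(Z)-\bar\psi,(\hat\Sigma+\lambda I)^{-1}(\psi(Z)-\bar\psi)\big\rangle\le\kappa:=\frac5{n\lambda}\le1 .
$$

By exchangeability, $\mathbb E(Y-\tilde r(Z))^2$ is the expected average squared residual of $\tilde r$ over the $n+1$ points. By optimality of $\tilde r$, this is at most $\mathbb E(Y-h(Z))^2+\lambda\|W\|^2$. Comparison with the zero function shows that it is also at most $1$. As $(1+\kappa)^2\le1+3\kappa$,

$$\mathbb E(Y-\hat r(Z))^2\le\mathbb E(Y-h(Z))^2+\lambda\|W\|^2+3\kappa .$$

Subtract $\mathbb E(Y-m(X))^2$ from both sides. ∎

**Proof of Lemma 4.7.** We use two classical facts [16].

- (Jackson–Favard.) A $2\pi$-periodic $C^r$ function $F$ is uniformly within $\frac\pi2(D+1)^{-r}\|F^{(r)}\|_\infty$ of a trigonometric polynomial of degree at most $D$.
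- (Bernstein.) An algebraic polynomial $P$ of degree at most $D$ satisfies $|P(t)|\le(|t|+\sqrt{|t|^2+1})^D\max_{[-1,1]}|P|$ for all complex $t$.

Put $a=1/(1+\|w\|)$ and $F(\theta)=\tanh((b+\|w\|\cos\theta)/2)$. For $|\operatorname{Im}\theta|\le a$, the argument of $\tanh$ has imaginary part at most $\|w\|\sinh(a)/2<\pi/4$ in absolute value. So $F$ is analytic and bounded by $1$ there, and Cauchy's estimate gives $\|F^{(r)}\|_\infty\le(r/a)^r$.

With $r=\lfloor a(D+1)/e\rfloor$, the error of best approximation is at most $\frac\pi2e^{-r}\le5e^{-a(D+1)/e}$. It is also at most $1$. Since $F$ is even, the best approximant has the form $P(\cos\theta)$, where $P(t)=\sum_{j\le D}p_jt^j$ and $|P|\le2$ on $[-1,1]$.

On the circle $|t|=\sqrt2$ we have $|P|\le2\cdot4^D$, so Parseval's identity gives $\sum_j2^jp_j^2\le4\cdot16^D$. Write $w=\|w\|u$ with $\|u\|=1$, and set $W=(2^{(j+1)/2}p_ju^{\otimes j})_{j\le D}$. Then $\langle W,\psi_D(z)\rangle=P(\langle u,z\rangle)$ and $\|W\|^2\le8\cdot16^D$. The claim follows because $2\sigma(t)-1=\tanh(t/2)$. ∎

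### A.2 Two Auxiliary Lemmas

**Lemma A.1.** *Let $Y_i\in\{-1,1\}$ be independent with $|\mathbb EY_i|\le1/2$, and let $\Xi=\sum_ia_i(Y_i-\mathbb EY_i)$. Then $\mathbb P(\Xi\le-\|a\|_2/8)\ge1/48$.*

*Proof.* We may assume $a\neq0$. Let $s^2=\mathbb E\Xi^2\ge\frac34\|a\|_2^2$. Each $Y_i$ has kurtosis at most $3$, so $\mathbb E\Xi^4\le3s^4$. Hölder's inequality gives $\mathbb E|\Xi|\ge s/\sqrt3$. The negative part $\Xi^-$ therefore has mean at least $s/(2\sqrt3)$. By the Paley–Zygmund inequality, $\Xi^-\ge s/(4\sqrt3)\ge\|a\|_2/8$ with probability at least $1/48$. ∎

Call $x,x'\in\{-1,1\}^r$ *close* if $\langle x,x'\rangle>r/4$. By Hoeffding's inequality, two independent uniform points are close with probability at most $e^{-r/32}$.

**Lemma A.2.** *If none of the points $x_i$, $i\in I$, is close to $x$, then at least $r/6$ coordinates $t$ satisfy $\sum_{i\in I}\big(x(t)x_i(t)-\frac12\big)\le0$.*

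*Proof.* The claim is trivial for empty $I$. Otherwise, the sum is always at least $-3|I|/2$, and its average over $t$ is at most $-|I|/4$. ∎

### A.3 The Lower Bound for Logistic Heads

**Proof of Theorem 4.1(b).** Let $C=50000$, and suppose that (4.1) holds with $\varepsilon=n^{-C/B}$. We derive a contradiction for large $n$. Asymptotic notation refers to $n\to\infty$ with $A,\alpha,B$ fixed, uniformly over linear votes.

Put $N=\ln n$, $q=\lceil32N\rceil$ and $K=N^2$. Let $x$ be uniform on the unit sphere of $\mathbb R^q$, let $s$ be an independent uniform sign, and set $Z=s\,(x,1)/\sqrt2$. Every measurable $h$ with $|h|\le1$ defines a balanced problem through $m(Z)=s\,h(x)$. Let

$$h_{v,b}=\tanh(b+\langle v,\cdot\rangle).$$

Its posterior is the logistic head with weight $2\sqrt2\,(v,b)$ and no intercept. This head has norm at most $B$ whenever $\|(v,b)\|\le B/3$.

Multiplying the vote by $s$, we can write it as $a_0+\sum_ia_iY_i'$, with new coefficients that still depend only on $\omega$. Here $Y_i'=s_iY_i$ has conditional mean $h(x_i)$. The prediction differs from the Bayes prediction whenever this sum and $h(x)$ have strictly opposite signs. Write $a=(a_1,\dots,a_n)$ and

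$$
\ell(h)=\sum_ia_ih(x_i),\qquad e_\omega(h)=|h(x)|\,\mathbb P(\text{prediction}\ne\text{Bayes prediction}\mid\omega).
$$

The excess error on the problem $h$ is $\mathbb E\,e_\omega(h)$.

**Step 1: the label noise is small.** Let $\delta=1000\varepsilon$. The constants $h=\pm\delta$ correspond to admissible heads with zero loss. By Markov's inequality, with probability at least $0.9$ both satisfy $e_\omega(h)<\delta/48$. On this event, Lemma A.1 applied to the two problems gives

$$|a_0|+\|a\|_2/8\le\delta\sum_{i\ge1}a_i .$$

The sum on the right is positive. Otherwise all coefficients vanish, and the prediction is surely wrong for one of the two problems. After rescaling, on this event,

$$
\sum_{i\ge1}a_i=1,\qquad|a_0|\le\delta,\qquad\|a\|_2\le8\delta\le1,\qquad\|a\|_1\le\sqrt n. \tag{A.1}
$$

Since $1\le\sqrt n\,\|a\|_2$, we obtain

$$\varepsilon\ge1/(8000\sqrt n). \tag{A.2}$$

This is already a contradiction if $B\le C$. From now on $B>C$.

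Under (A.1), Chebyshev's inequality shows that for every $h$ the vote is within $17\delta$ of $\ell(h)$ with conditional probability at least $3/4$. Therefore

$$
\operatorname{sign}(h(x))\,\ell(h)<-17\delta\quad\Longrightarrow\quad e_\omega(h)\ge\tfrac34|h(x)|. \tag{A.3}
$$

**Step 2: the vote is stable.** Let $H_j=\|\sum_ia_ix_i^{\otimes j}\|^2$ and $J=\lceil2N\rceil$. Consider the random polynomial $P(y)=\sum_{j=0}^J\langle G_j,y^{\otimes j}\rangle$, where the tensors $G_j$ have independent standard Gaussian entries. On the sphere, $P(y)$ is centered Gaussian with variance $J+1$. Given $\omega$, $\ell(P)$ is centered Gaussian with variance $\sum_{j\le J}H_j$.

Let $h_P$ be $1/4$ plus the truncation of $P/K$ to $[-1/8,1/8]$. On the problem $h_P$, the admissible head corresponding to the constant $1/4$ has loss at most $1$, with mean at most $(J+1)/K^2=o(1)$ over $P$. By (4.1),

$$\mathbb E_\omega\mathbb E_P\,e_\omega(h_P)=o(1).$$

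Suppose $\omega$ satisfies (A.1) and $\sum_{j\le J}H_j>K^2$. Then $\ell(P)\le-K$ with probability above $0.15$. Truncation occurs at some training point with probability at most $2n\exp(-K^2/(128(J+1)))=o(1)$. So $\ell(h_P)\le-3/4$ with probability at least $0.1$, while always $h_P(x)\ge1/8$. By (A.3), $\mathbb E_P\,e_\omega(h_P)\ge3/320$. Hence such $\omega$ have probability $o(1)$.

Two independent points of the sphere have absolute inner product above $1/2$ with probability at most $2e^{-q/8}\le2n^{-4}$. So, with probability $1-o(1)$, all inner products between distinct points among $x,x_1,\dots,x_n$ lie in $[-1/2,1/2]$. Together with (A.1), this gives $H_j\le\|a\|_2^2+2^{-J}\|a\|_1^2\le2$ for $j>J$.

We have found an event $\Omega$, depending only on $\omega$ and of probability at least $1/2$, on which (A.1) holds, these inner products lie in $[-1/2,1/2]$, and $H_j\le K^2$ for all $j$. Let $G$ be an independent standard Gaussian vector in $\mathbb R^q$. On $\Omega$, for every real $\tau$,

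$$
\mathbb E_G\Big|\sum_ia_ie^{\mathrm i\tau\langle G,x_i\rangle}\Big|^2=e^{-\tau^2}\sum_{j\ge0}\frac{\tau^{2j}}{j!}H_j\le K^2. \tag{A.4}
$$

**Step 3: the vote nearly vanishes on the decision boundary.** Fix $0<\theta\le\theta_0:=B/(12\sqrt q)$, and define

$$
F_\theta(t)=\sum_ia_i\tanh\big(t+\theta\langle G,x_i-x\rangle\big).
$$

We claim that, uniformly in $\theta$,

$$
\mathbb E\big[\mathbf 1_\Omega\,|\langle G,x\rangle F_\theta(0)|\big]=\mathcal O(N^3\varepsilon^{1/8}). \tag{A.5}
$$

We use the Fourier representation

$$
\tanh'(u)=\int_0^\infty\frac{\xi\cos(\xi u)}{\sinh(\pi\xi/2)}\,d\xi . \tag{A.6}
$$

It shows that $\tanh'$ is the characteristic function of a probability distribution. By (A.4) and Minkowski's inequality, $\|F_\theta'(t)\|_{L^2(G)}\le K$ on $\Omega$, for all $t$. From $0\le1-\tanh u\le2e^{-2u}$ and (A.1), we get $\|F_\theta(N)-1\|_{L^2(G)}\le2n^{-3/2}e^{16\theta^2}\le1$. Consequently, on $\Omega$,

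$$
\|F_\theta(0)\|_{L^2(G)}\le2+NK\le2N^3. \tag{A.7}
$$

Let $\gamma=\varepsilon^{1/4}$, and let $t$ be independent and uniform on $[\gamma,2\gamma]$. Let $\mathcal B$ be the event that $F_\theta(t)<-17\delta$ or $F_\theta(-t)>17\delta$. For $v=\theta G$ and $b=\pm t-\langle v,x\rangle$, we have

$$F_\theta(\pm t)=\ell(h_{v,b}),\qquad h_{v,b}(x)=\pm\tanh t,\qquad\tanh t\ge\gamma/2 .$$

Except with probability $e^{-q/2}\le n^{-16}$, we have $\|G\|\le2\sqrt q$, and so $\|v\|\le B/6$. In that case the two ranges of $b$ are disjoint subsets of $[-B/4,B/4]$, and every $b$ in this interval gives an admissible head. For such $v$ and for $\omega\in\Omega$, (A.3) yields

$$
\mathbb P_t(\mathcal B)\le\frac{8}{3\gamma^2}\int_{-B/4}^{B/4}e_\omega(h_{v,b})\,db .
$$

Take expectations, and use (4.1) with zero loss together with (A.2). This gives

$$\mathbb P(\Omega\cap\mathcal B)\le n^{-16}+2B\sqrt\varepsilon\le3B\sqrt\varepsilon .$$

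Outside $\mathcal B$ we have $|F_\theta(0)|\le17\delta+\int_{-2\gamma}^{2\gamma}|F_\theta'|$. By the Cauchy–Schwarz inequality, this part contributes at most $17\delta+4\gamma K$ to (A.5). By Hölder's inequality, (A.7) and $\mathbb E\langle G,x\rangle^4=3$, the event $\mathcal B$ contributes at most $2N^3(9B\sqrt\varepsilon)^{1/4}$. This proves (A.5).

**Step 4: a Laplace transform is small on a half-line.** On $\Omega$, put $\rho_i=1-\langle x,x_i\rangle\in[\frac12,\frac32]$ and

$$R(\tau)=\sum_ia_ie^{-\tau^2\rho_i}=\mathbb E_G\sum_ia_ie^{\mathrm i\tau\langle G,x_i-x\rangle}.$$

By (A.1) and (A.4), for $\tau\ge0$,

$$
R(0)=1,\qquad|R(\tau)|\le\min\{K,\sqrt n\,e^{-\tau^2/2}\},\qquad|R'(\tau)|\le3\sqrt n\,\tau. \tag{A.8}
$$

Define the entire function

$$
\Lambda(z)=-\int_0^\infty R'(\tau)e^{-z\tau}d\tau=1-z\int_0^\infty R(\tau)e^{-z\tau}d\tau .
$$

It satisfies $\Lambda(0)=1$, and $|\Lambda(z)|\le3\sqrt n/z^2$ for $z>0$.

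Gaussian integration by parts and (A.6) give

$$
\mathbb E_G\big[\langle G,x\rangle\tanh(\theta\langle G,x_i-x\rangle)\big]=-\theta\rho_i\int_0^\infty\frac{\xi\,e^{-\xi^2\theta^2\rho_i}}{\sinh(\pi\xi/2)}\,d\xi .
$$

Substitute $\tau=\theta\xi$, write $z=\pi/(2\theta)$, and sum with the weights $a_i$. Since $1/(2\sinh y)=\sum_{j\text{ odd}}e^{-jy}$, where $j$ runs over positive odd integers,

$$
S(z):=-\theta\,\mathbb E_G\big[\langle G,x\rangle F_\theta(0)\big]=\int_0^\infty\frac{-R'(\tau)}{2\sinh(z\tau)}\,d\tau=\sum_{j\text{ odd}}\Lambda(jz).
$$

In particular $|S(z)|\le4\sqrt n/z^2$. The quadratic decay of $\Lambda$ makes the double series $\sum_{j,j'}\Lambda(jj'z)$ absolutely convergent. Hence, with $\mu$ the Möbius function,

$$
\Lambda(z)=\sum_{j\text{ odd}}\mu(j)\,S(jz).
$$

Let $z_0=\pi/(2\theta_0)$, so that $1\le z_0\le109\sqrt N/B$. Fix $z\ge z_0$. The term $S(jz)$ corresponds to the scale $\pi/(2jz)\le\theta_0$, so (A.5) gives $\mathbb E[\mathbf 1_\Omega|S(jz)|]=\mathcal O(N^3\varepsilon^{1/8}/j)$. We use this for $j\le n$. The terms with $j>n$ contribute at most $4/\sqrt n$, which is $\mathcal O(\varepsilon)$ by (A.2). Thus

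$$
\sup_{z\ge z_0}\mathbb E\big[\mathbf 1_\Omega|\Lambda(z)|\big]=\mathcal O(N^4\varepsilon^{1/8}). \tag{A.9}
$$

**Step 5: extrapolation to the origin.** Let $z$ be complex with $|z|\le10z_0$. Since $B>C$, we have $|z|\le\sqrt N/2$. Split the second integral defining $\Lambda$ at $\tau=2\sqrt N$. By (A.8),

$$
|\Lambda(z)|\le1+Ke^{2|z|\sqrt N}+|z|\sqrt n\int_{2\sqrt N}^\infty e^{-\tau^2/4}d\tau\le3N^2e^{D},\qquad D:=\lceil2200N/B\rceil .
$$

Interpolate $\Lambda$ at the nodes $z_j=z_0(1+j/D)$, $j=1,\dots,D$, with Lagrange basis polynomials $l_j$. Hermite's remainder formula on the circle $|z|=10z_0$ gives

$$
\Big|\Lambda(0)-\sum_jl_j(0)\Lambda(z_j)\Big|\le\max_{|z|=10z_0}\Big(|\Lambda(z)|\prod_j\frac{z_j}{|z-z_j|}\Big)\le3N^2(e/4)^D\le\frac12 .
$$

Moreover,

$$
\sum_j|l_j(0)|\le\sum_{j=1}^D\frac{(2D)^{D-1}}{(j-1)!\,(D-j)!}=\frac{(4D)^{D-1}}{(D-1)!}\le11^D .
$$

Since $\Lambda(0)=1$, on $\Omega$ we have $\sum_j|l_j(0)|\,|\Lambda(z_j)|\ge1/2$. Taking expectations and using (A.9),

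$$
\frac14\le11^D\,\mathcal O(N^4\varepsilon^{1/8})=\mathcal O\big(N^4\,n^{(5300-C/8)/B}\big)=o(1).
$$

This is the required contradiction. ∎

### A.4 The Lower Bound for Linear Heads

**Proof of Theorem 4.2(b).** Put

$$r=\lceil32\ln(en/k)\rceil,\qquad\varepsilon=\tfrac14\min\big\{1,(B^4/(kr^2))^{1/6}\big\}.$$

It suffices to obtain $\mathcal E\ge c\varepsilon$.

If $\varepsilon\sqrt k<1/12$, take $Z$ uniform on $\{-1,1\}$ and $m(Z)=\varepsilon Z$. Given $\omega$, the sum of the neighbors' labels has mean at most $\varepsilon k<\sqrt k/8$ in absolute value. Lemma A.1 gives $\mathcal E\ge\varepsilon/48$.

Otherwise, let $M$ be the smallest even integer greater than $24\varepsilon\sqrt k$, so that $M\le48\varepsilon\sqrt k$. Draw a block $l$ uniformly from $\{1,\dots,M\}$ and, independently, $x$ uniformly from $\{-1,1\}^r$. Set $Z=e_l\otimes(1,x/\sqrt r)/\sqrt2$. We choose the problem at random, of the form

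$$
m(l,x)=\varepsilon\big(\beta_l/2+s_l\,x(t_l)\big).
$$

The signs $s_l$ and the coordinates $t_l$ are independent and uniform. To draw $\beta$, take a uniform perfect matching of the blocks, and give each pair the values $(1,-1)$ or $(-1,1)$ by an independent fair coin.

Every such problem is balanced and has $|m|\le1/2$. Its posterior is a linear head with

$$
\|w\|^2=\tfrac12M\varepsilon^2\big(r+\tfrac14\big)\le48\,\varepsilon^3r\sqrt k\le B^2 .
$$

Let the query be $(j,x)$, let $j'$ be the partner of $j$, and put $\xi=s_jx(t_j)$. Let $n_l$ be the number of neighbors in block $l$. Let $Q$ be the number of training points in block $j$ that are close to $x$. Consider the following events. Each stated probability is conditional on the preceding events.

1. $Q\le2k/M$. This has probability at least $1/2$, since $\mathbb EQ\le(n/M)e^{-r/32}\le k/M$.
2. The coordinate $t_j$ satisfies the conclusion of Lemma A.2 for the neighbors in block $j$ that are not close to $x$. This has probability at least $1/6$, since $\omega$ is independent of the problem.
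3. $n_{j'}\le4k/M$. This has probability at least $1/2$, since the average of $n_{j'}$ over the matching is at most $k/(M-1)\le2k/M$.
4. $\beta_j=-\xi$. This has probability $1/2$.
5. The quantity
$$\xi\Big(\sum_{l\ne j,j'}\beta_ln_l/2+\sum_{l\ne j}s_l\sum_{i\in\mathcal N\text{ in block }l}x_i(t_l)\Big)$$
is nonpositive. This has probability at least $1/2$, since flipping all the signs $\beta_l$ and $s_l$ in these sums negates it.

All five events occur with probability at least $1/96$. In that case $m(j,x)=\varepsilon\xi/2$, whereas

$$
\xi\sum_{i\in\mathcal N}m(Z_i)\le\varepsilon\Big(\frac Q2+\frac{n_{j'}}2\Big)\le\frac{3\varepsilon k}M<\frac{\sqrt k}8 .
$$

By Lemma A.1, the vote then has sign $-\xi$ with conditional probability at least $1/48$. The excess error averaged over the problems is therefore at least $\varepsilon/(2\cdot96\cdot48)$, and some problem attains this value. ∎

### A.5 Dimension and Balance

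**Proof of Proposition 5.1.** In both parts $Z=x/\sqrt r$ with $x$ uniform on $\{-1,1\}^r$, and $\varepsilon=\min\{1/3,B/(3\sqrt r)\}$. The function $m$ will depend on one coordinate, and take two values in $[-1/2,1/2]$ that differ by $2\varepsilon$. The posterior then coincides with a linear head and with a logistic head, each of norm at most $3\varepsilon\sqrt r\le B$.

(a) Let $r=\lceil16d'\ln n\rceil$ and $\mathcal D=(Z_1,\dots,Z_n,U)$. Given $\mathcal D$, the set $\mathcal N$ is determined by the signs of $h=\binom n2$ affine functions of $T_0\in\mathbb R^{d'}$. The standard count of faces in a hyperplane arrangement bounds the number of sign patterns by

$$\sum_{i\le d'}2^i\binom hi\le(2h+1)^{d'}\le n^{2d'} .$$

The coordinates of $x$ are independent of each other and of $\mathcal D$, so

$$\sum_tI(x(t);\mathcal N\mid\mathcal D)\le I(x;\mathcal N\mid\mathcal D)\le2d'\ln n .$$

Some coordinate $t$ therefore has $I(x(t);\mathcal N\mid\mathcal D)\le1/8$. Pinsker's inequality gives $\mathbb E\,\big|\mathbb E[x(t)\mid\mathcal N,\mathcal D]\big|\le1/2$.

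Take $m=\varepsilon x(t)$, which is balanced. Given $(\mathcal N,\mathcal D)$, the training labels are independent of $x$. The prediction thus differs from $x(t)$ with probability at least $1/4$, and $\mathcal E\ge\varepsilon/4$.

(b) Let $r=\lceil32\ln(2n)\rceil$ and $m=\varepsilon(s\,x(t)-1/2)$, with an independent uniform sign $s$ and coordinate $t$. With probability at least $\frac12\cdot\frac16\cdot\frac12$, no training point is close to the query $x$, the coordinate $t$ satisfies the conclusion of Lemma A.2 for $I=\mathcal N$, and $s=x(t)$.

Then $m=\varepsilon/2$ at the query, while the vote has nonpositive conditional mean. By Lemma A.1 the vote is negative with conditional probability at least $1/48$. Hence some choice of $(s,t)$ gives $\mathcal E\ge\varepsilon/(2\cdot24\cdot48)$. ∎
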